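# Supervised Co-training with Many Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Darnstädt, Simon and Szörényi asked how many labeled examples the Conditional Independence Assumption of Co-training saves when no unlabeled data is available. For two labels they found a moderate saving. We show that with infinitely many labels the saving can be infinite, and we determine exactly when it is. We work in the realizable case, over countable domains and label sets, with a fixed number $k\ge2$ of views whose targets come from a common class. A class is learnable in this model if and only if its *pair dimension* $d$ and its *rainbow dimension* $r$ are finite. Some of these classes are not PAC-learnable. For $d\ge k$ and $\varepsilon\le1/8$, the worst case sample size is $\Theta\big(dr^{1+1/k}/\varepsilon+dr/\varepsilon^{k/(k-1)}\big)$. Thus two views can require order $1/\varepsilon^2$ examples although there is no noise. We also find the exponent of $1/\varepsilon$ for every single learnable class. It is always one of $0$, $1/k$, $1/(k-1)$, $1$ and $k/(k-1)$.

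*Keywords:* PAC-learning, Co-training, multiclass learning, lower bounds

## 1. Introduction

A semi-supervised learner usually has two advantages over a PAC-learner: unlabeled data, and an assumption that ties the data to the target. Darnstädt, Simon and Szörényi [7] separated the two for Co-training under the Conditional Independence Assumption. With two views and two labels, the assumption alone can reduce the sample size from order $1/\varepsilon$ to about $1/\sqrt\varepsilon$. Their lower bounds show that it does not achieve much more.

We ask how far these findings extend when there are more than two labels. Both of them change. With three labels, a class of two concepts can already require $\Omega(1/\varepsilon)$ examples. With infinitely many labels, the assumption alone can make an unlearnable class learnable.

### 1.1. Related work

*Co-training.* The model is due to Blum and Mitchell [2]. Balcan and Blum [1] analyze it in the presence of unlabeled data, as do Dasgupta, Littman and McAllester [8], who allow several labels. The closest work is [7]. For binary classes it bounds the supervised sample size in terms of the largest singleton and co-singleton subclasses, which are one-sided versions of the star number [12]. It also announces bounds proportional to $\varepsilon^{-1/k}$, up to logarithms, for $k$ views. We borrow two ideas from [7]: voting for the less likely label in case of doubt, and hiding secret points in padded sunflowers.

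*Multiclass PAC-learning.* A class is PAC-learnable exactly if its DS-dimension is finite [6, 3]. Building on [11], Pabbaraju [17] showed that order $\mathrm{DS}/\varepsilon$ examples then suffice for constant confidence. So in the ordinary realizable model no learnable class has an exponent above $1$. We use his density theorem together with one-inclusion prediction [13]. The plan of first producing a short list of labels and then choosing from it comes from [3]. Other borrowed tools are credited where they are used.

### 1.2. Our main results

Section 2 defines three parameters $d$, $r$ and $\kappa$, each of which measures a special kind of pseudo-cube. They divide the credit for learnability as follows (Theorem 5).

| What the learner can rely on | The class is learnable if and only if |
|---|---|
| nothing beyond realizability | $r$, $d$ and $\kappa$ are finite |
| $k\ge2$ conditionally independent views | $r$ and $d$ are finite |
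| such views and the exact distribution of the unlabeled data | $r$ is finite |

For fixed $k\ge2$, $d\ge k$, $r\ge1$ and $\varepsilon\le1/8$, the worst case sample size in the second row is

$$\Theta\left(\frac{d\,r^{1+1/k}}{\varepsilon}+\frac{d\,r}{\varepsilon^{k/(k-1)}}\right),$$

with no hidden logarithmic factors (Theorems 3 and 4).

Theorem 7 gives the dependence on $\varepsilon$ for each individual class. It is exact up to constants, except for a factor $\log^3(1/\varepsilon)$ in one case. In particular, no class has an exponent strictly between $1$ and $k/(k-1)$.

### 1.3. Organization of the paper

Section 2 introduces the model, the parameters and two examples. Section 3 shows that a class of rainbow dimension $r$ can be learned from one view except on $O(r)$ labels. Sections 4.1 and 4.2 prove matching upper and lower bounds, and Section 4.3 proves the table above. Sections 4.4 and 4.5 treat individual classes. Section 5 lists open questions.

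## 2. Definitions, Notations, and Facts

### 2.1. The learning model

The domain $X$ and the label set $Y$ are countable, and $\mathcal C\subseteq Y^X$ is nonempty. A *scenario* with $k$ views consists of targets $h_1,\dots,h_k\in\mathcal C$ and a distribution $\mathbb P$ of examples $(\mathbf x,y)=(x_1,\dots,x_k,y)$ with two properties:

- $h_1(x_1)=\dots=h_k(x_k)=y$ with probability $1$;
- $x_1,\dots,x_k$ are independent given $y$.

We write $p_a=\mathbb P(y=a)$. A learner may be randomized and may return any function $X^k\to Y$. Let $m_k(\mathcal C,\varepsilon)$ be the least number of examples with which some learner, in every scenario, has error at most $\varepsilon$ with probability at least $9/10$. We call $\mathcal C$ *learnable from $k$ views* if this number is finite for all $\varepsilon>0$.

The case $k=1$ is ordinary PAC-learning. Without independence, $k$ views would be worth exactly one, since they could be copies of each other. We assume $k\ge2$ unless stated otherwise.

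Probabilities that involve a trained predictor are taken over its training data as well as the test example. By Markov's inequality, it suffices to bound such an error probability by $\varepsilon/10$. Subscripts of $O$, $\Omega$ and $\Theta$ indicate what the hidden constants may depend on.

### 2.2. Pseudo-cubes and sunflowers

Let $W$ be finite and $F\subseteq Y^W$. A *line* of $F$ in direction $x\in W$ is a maximal nonempty set of members that agree outside $x$. Lines in different directions are counted as different. A finite nonempty $F$ is a *pseudo-cube* if each of its lines has at least two members. A pseudo-cube inside a product of two-element sets is necessarily the whole product.

The *DS-dimension* of $\mathcal C$ is the largest $n$ such that, for some set $W$ of $n$ points, the restriction $\mathcal C|_W$ contains a pseudo-cube. We obtain three parameters by prescribing the kind of pseudo-cube:

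- For the *pair dimension* $d(\mathcal C)$, it must be $\{a,b\}^n$ with $a\ne b$.
- For the *rainbow dimension* $r(\mathcal C)$, all its members must be injective.
- For $\kappa(\mathcal C)$, it must be $\{a,b_1\}\times\dots\times\{a,b_n\}$ with distinct $a,b_1,\dots,b_n$.

For two labels, $d$ is the VC-dimension and $r,\kappa\le1$.

The *sunflower number* $\sigma(\mathcal C)$ is the largest $n$ for which there are distinct labels $a,b_1,\dots,b_n$ and disjoint $n$-element sets $B_1,\dots,B_n\subseteq X$ with the following property. For every choice of points $z_j\in B_j$, some concept labels each $z_j$ with $b_j$ and all other points of $\bigcup_jB_j$ with $a$. Each parameter is $\infty$ if arbitrarily large $n$ occur.

**Example 1.** Let $X=\mathbb N=\{1,2,\dots\}$, and let $\mathcal C$ consist of all $h$ with $h(x)\in\{0,x\}$ for every $x$. Then $\kappa=\infty$, so $\mathcal C$ is not PAC-learnable, while $d=r=\sigma=1$.

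With two views, predict $x$ if $x_1=x_2=x$ and $x$ has not appeared in the first view with label $0$. Otherwise predict $0$. Put $u_x=\mathbb P(x_1=x,\,y=0)$. After $m$ examples, the error probability is

$$\sum_xu_x(1-u_x)^m\,\mathbb P(x_2=x\mid y=0)\le1/m .$$

**Example 2.** The domain of the class $\mathcal S_{d,r}$ is a disjoint union of infinite cells $B_{uvj}$ with $u\in[r]$, $v\in\mathbb N$ and $j\in[d]$. A concept selects one point in each cell $B_{uvj}$, labels it $(u,v)$, and labels the rest of the cell $u$.

Every point has two possible labels, so every pseudo-cube is a product. If it uses only two labels, its points share $(u,v)$ and lie in different cells. If its members are injective, its points have different values of $u$. Hence $\mathcal S_{d,r}$ has pair dimension $d$ and rainbow dimension $r$. Its sunflower number is infinite.

### 2.3. Leave-one-out predictors

**Theorem 1 ([17]).** *A finite family $F\subseteq Y^W$ of DS-dimension at most $D$ has at least $(|W|-D)|F|$ lines.*

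The following consequence is standard [13, 6].

**Lemma 1.** *Let $W$ be finite and let $F\subseteq Y^W$ have DS-dimension at most $D$. There is a rule that guesses $f(x)$ from $f|_{W\setminus\{x\}}$ and, for every $f\in F$, is wrong for at most $D$ points $x$.*

PROOF. Assume $|W|>D$. Apply Theorem 1 to the finite subfamilies of $F$. By Hall's theorem, which also holds for infinite families of finite sets, we can assign to each $f$ exactly $|W|-D$ of its lines so that no line is assigned twice. On a line assigned to $f$, guess according to $f$. □

Suppose such a rule has been fixed for each $W$. To predict at $x$ from a sample, copy the label of $x$ if it occurs there. Otherwise use the rule for the set $W$ that consists of $x$ and the sample points. We need two predictors of this kind. Each is trained on $n$ examples of a single view.

The *duel* $D_{ab}=D_{ba}$ discards all examples with labels outside $\{a,b\}$. It uses the $\{a,b\}$-valued members of $\mathcal C|_W$ and outputs $a$ or $b$. Since the $n$ training examples and the test example are exchangeable,

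$$\mathbb P\big(y\in\{a,b\},\ D_{ab}(x)\ne y\big)\le d(\mathcal C)/n. \tag{1}$$

The *rainbow predictor* discards all examples whose label occurs more than once in the sample. It uses the injective members of $\mathcal C|_W$. Applying Lemma 1 to those of the $n+1$ examples whose label is unique, we get

$$\mathbb P(y\text{ does not occur in the sample and the prediction is wrong})\le r(\mathcal C)/n. \tag{2}$$

## 3. A Closer Look at the Rainbow Dimension

Inequality (2) concerns unseen labels only. We now extend it to all but $O(r)$ labels. The method is the minimax construction of compression schemes [9], with the adversary restricted to spread-out distributions as in the hard-core lemma [14]. Here we cap the weight of each label rather than of each example. We state the argument abstractly because it is used again in Section 4.4.

Consider at most $n$ colored items, where $n\ge2$. A *context* is a set of items with distinct colors. Suppose that a relation "context $I$ *handles* item $j$" is given. Put $\tau=\lfloor8\ln n\rfloor+1$.

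**Lemma 2.** *Let $\rho\ge1$ be an integer. Suppose that in every context $T$ with $|T|\le8\rho+1$, at most $\rho$ items $j\in T$ are not handled by $T\setminus\{j\}$. Then there are fewer than $64\rho$ exceptional colors, and $\tau$ contexts of size at most $8\rho$, such that every item of a non-exceptional color is handled by more than half of these contexts.*

PROOF. We may assume that there are at least $64\rho$ colors. Call a distribution on the items *flat* if each color has weight at most $1/(64\rho)$.

Draw $8\rho+1$ items independently from a flat distribution, and let $j$ be the last one. Let $T$ consist of the draws whose color is unique. Define $I$ in the same way from the first $8\rho$ draws. With probability at least $7/8$ the color of $j$ is new, and then $j\in T$ and $I=T\setminus\{j\}$. By symmetry, the probability that $j\in T$ and $T\setminus\{j\}$ does not handle $j$ is at most $\rho/(8\rho+1)\le1/8$. So some context of size at most $8\rho$ fails on weight at most $1/4$.

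The flat distributions form a compact convex set. By the minimax theorem, a single random context of size at most $8\rho$ fails with probability at most $1/4$ against all of them. Call a color exceptional if it has an item on which this random context fails with probability above $1/4$. If there were $64\rho$ exceptional colors, the uniform distribution on one such item from each would be flat, a contradiction.

Finally, draw $\tau$ independent copies of the random context. For an item of a non-exceptional color, Hoeffding's inequality bounds the probability that at least half of them fail by $\exp(-\tau/8)<1/n$. A union bound completes the proof. □

**Theorem 2.** *Let $r\ge\max\{1,r(\mathcal C)\}$. From $n\ge2$ examples of one view, a learner can find a nonempty set $Z$ of at most $64r$ labels and a function $g:X\to Y$ such that*

$$\mathbb P\big(y\notin Z,\ g(x)\ne y\big)=O(r\log^2n/n).$$

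PROOF. Take the training examples as items and their labels as colors. A context handles an example if the rainbow predictor trained on the context labels it correctly. By Lemma 1, we may apply Lemma 2 with $\rho=r$. Let $Z$ be the set of exceptional labels and $g$ the plurality vote of the $\tau$ predictors. Then no training example has both $y\notin Z$ and $g(x)\ne y$.

The compression argument of [15] now applies. The pair $(Z,g)$ is determined by the examples at a list of $\nu=8r\tau+64r$ sample positions, with blanks allowed. There are $(n+1)^\nu$ such lists. For a fixed list, the probability that its pair has loss above $\eta$ but no loss on the remaining examples is at most $\exp(-\eta(n-\nu))$.

If $n\ge2\nu$, take $\eta=2(\nu+1)\ln(n+1)/n$. The expected loss is then at most $\eta+1/(n+1)$. If $n<2\nu$, the claim is trivial. If $Z$ is empty, add an arbitrary label. □

## 4. Supervised Co-training beyond Two Labels

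### 4.1. General Upper Bounds on the Sample Size

Let $d\ge\max\{1,d(\mathcal C)\}$ and $r\ge\max\{1,r(\mathcal C)\}$ be integers. We first deal with a finite set of labels. Each view runs a round of one-against-one voting [10] among the survivors of the previous view.

**Lemma 3.** *Let $k\ge1$, and let $Z$ be a fixed nonempty set of at most $K$ labels. From $kn$ examples, a learner can find $\varphi:X^k\to Z$ with*

$$\mathbb P\big(y\in Z,\ \varphi(\mathbf x)\ne y\big)\le4k\,dK^{1+1/k}/n .$$

PROOF. For each view $i$, train all duels $D^i_{ab}$ on a separate sample of size $n$. Put $w=\lceil K^{1/k}\rceil$, $\ell_i=w^{k-i}$ and $L_0=Z$. In round $i$, evaluate at $x_i$ all duels among the members of $L_{i-1}$. Let $L_i$ consist of the $\ell_i$ members with the fewest losses, or of all members if there are not that many. Break ties in a fixed order. Let $\varphi(\mathbf x)$ be the only member of $L_k$.

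Given $y$, the list $L_{i-1}$ is independent of the outcomes of the duels in view $i$. By (1), the expected number of losses of $y$ in round $i$ is therefore at most

$$\sum_{a\in Z}\ \sum_{b\in Z\setminus\{a\}}\mathbb P(b\in L_{i-1}\mid y=a)\ \mathbb P\big(y=a,\ D^i_{ab}(x_i)=b\big)\le K\ell_{i-1}\,d/n .$$

Suppose that $y$ is eliminated in round $i$. The duels within $L_i\cup\{y\}$ produce $\binom{\ell_i+1}2$ losses, and no member of this set has more losses than $y$. So $y$ has at least $\ell_i/2$ losses. By Markov's inequality this has probability at most $2Kwd/n$. Sum over the rounds and use $w\le2K^{1/k}$. □

**Theorem 3.** *For $0<\varepsilon<1$,*

$$m_k(\mathcal C,\varepsilon)=O_k\left(\frac{d\,r^{1+1/k}}{\varepsilon}+\frac{d\,r}{\varepsilon^{k/(k-1)}}\right).$$

PROOF. Let $n$ be a multiple of $d$ and put $\delta=d/n$. The learner performs four steps, each on fresh data.

1. Apply Theorem 2 to each view to obtain $(Z_i,g_i)$. Put $Z=\bigcup_iZ_i$, so that $|Z|\le K:=64kr$. Say that $\mathbf x$ *nominates* $b$ if $b\notin Z$ and $g_1(x_1)=\dots=g_k(x_k)=b$.
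2. Obtain $\varphi:X^k\to Z$ from Lemma 3.
3. Train all duels $D_{ab}$ on $n$ examples of the first view.
4. Draw $1/\delta$ examples. *Mark* a pair $(a,b)\in Z\times(Y\setminus Z)$ if one of these examples has label $a$ and nominates $b$.

Given $\mathbf x$, let $a=\varphi(\mathbf x)$. If nothing is nominated, output $a$. If $b$ is nominated, output $b$ when $(a,b)$ is unmarked, and $D_{ab}(x_1)$ when it is marked.

An error implies one of the following events:

- $E_1$: $y\notin Z$ and $\mathbf x$ does not nominate $y$.
- $E_2$: $y\in Z$ and $\varphi(\mathbf x)\ne y$.
- $E_3$: for some unmarked pair $(a,b)$, we have $y=a$ and $\mathbf x$ nominates $b$.
- $E_4$: for some marked pair $(a,b)$, we have $y\in\{a,b\}$ and $D_{ab}(x_1)\ne y$.

Theorem 2 and Lemma 3 bound the first two. For the other two, condition on Step 1 and put

$$\pi^i_{ab}=\mathbb P(g_i(x_i)=b\mid y=a),\qquad u_{ab}=p_a\prod_{i=1}^k\pi^i_{ab}.$$

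By Conditional Independence, $u_{ab}$ is the probability that an example has label $a$ and nominates $b$. Using (1),

$$\mathbb P(E_3)+\mathbb P(E_4)\le\sum_{a,b}\Big(u_{ab}(1-u_{ab})^{1/\delta}+\delta\min\{1,u_{ab}/\delta\}\Big)\le2\sum_{a,b}\min\{\delta,u_{ab}\}\le2\delta^{1-1/k}\sum_{a,b}u_{ab}^{1/k}.$$

The inequality of arithmetic and geometric means gives $\sum_b\prod_i(\pi^i_{ab})^{1/k}\le1$. Concavity gives $\sum_{a\in Z}p_a^{1/k}\le K^{1-1/k}$. Altogether, the error probability is

$$O_k\left(\frac{r\log^2n}{n}+\frac{d\,r^{1+1/k}}{n}+\Big(\frac{dr}{n}\Big)^{1-1/k}\right).$$

Let $T=r^{1/k}+\varepsilon^{-1/(k-1)}$ and $n=d\lceil ArT/\varepsilon\rceil$ with $A\ge8$. The last two terms are each at most $\varepsilon/\sqrt A$. For the first term, note that $\log^2n/n$ decreases for $n\ge8$ and that $ArT/\varepsilon\le AT^{2k}$. So this term is at most $\varepsilon\log^2(AT^{2k})/(AT)=O_k(\varepsilon/\sqrt A)$.

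A large enough $A$, depending only on $k$, brings the total below $\varepsilon/10$. The learner uses $O(kn)$ examples. □

### 4.2. Lower Bounds on the Sample Size

All our lower bounds use the same experiment. Fix a set $H\subseteq X^k$ and a distribution on scenarios, each of which gives $H$ the same probability $\mu>0$. Draw a scenario, a sample of size $m$, and a test example conditioned on $\mathbf x\in H$. Auxiliary random choices are allowed. A *swap* is a probability-preserving bijection of the outcomes that always changes the test label.

**Lemma 4.** *Suppose that some swap, with probability at least $1/2$, changes neither the sample nor the test instance. Then $m_k(\mathcal C,\varepsilon)>m$ for every $\varepsilon\le\mu/8$.*

PROOF. Fix the learner's coins. If an outcome and its image show the same sample and test instance, the learner errs on at least one of them. So its error conditioned on $H$ has expectation at least $1/4$. As this error is at most $1$, it exceeds $1/8$ with probability at least $1/7>1/10$. The same holds after averaging over the coins, and hence for some fixed scenario. □

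#### 4.2.1. A lower bound archetype

We say that $\mathcal C$ *contains $(\rho,N,c)$-arrays* if the following holds for every $M$. There are distinct labels $a_u$ and $b_{uv}$, anchor points $o_u$, and $M$-element cells $B_{uvj}$, for $u\in[\rho]$, $v\in[N]$ and $j\in[c]$. The cells and anchors are pairwise disjoint. For every choice of one *secret* point in each cell, some concept gives the secret of every $B_{uvj}$ the label $b_{uv}$, and gives $o_u$ and the other points of $B_{uvj}$ the label $a_u$.

**Lemma 5.** *If $\mathcal C$ contains $(\rho,N,c)$-arrays and $8\varepsilon N^{k-1}\le1$, then*

$$m_k(\mathcal C,\varepsilon)>\frac{\rho Nc}{16k\varepsilon}.$$

PROOF. Call $\bigcup_jB_{uvj}$ the *block* $(u,v)$. Put $\beta=4\varepsilon$ and define $\eta$ by $(1-\beta)\eta^kN^{1-k}=\beta$. The hypothesis ensures $\eta\le1$. Choose the secrets uniformly, and independently for all cells and views. Examples are generated as follows.

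- Label $b_{uv}$ has probability $\beta/(\rho N)$. Each view then shows a uniformly chosen one of its $c$ secrets in block $(u,v)$.
- Label $a_u$ has probability $(1-\beta)/\rho$. Each view then shows $o_u$ with probability $1-\eta$. Otherwise it shows a uniformly chosen non-secret point of the blocks $(u,1),\dots,(u,N)$.

Let $H$ be the set of instances whose views all lie in one block. Each of the two kinds of label contributes $\beta$ to its probability, so $\mu=8\varepsilon$.

A test example conditioned on $H$ can be generated in this way. Choose a uniform block $(u,v)$. For each view $i$, choose a uniform cell of this block. Let $z_i$ be its secret and $z_i'$ a uniform non-secret point in it, the *decoy*. A fair coin selects $(z_1,\dots,z_k,b_{uv})$ or $(z_1',\dots,z_k',a_u)$.

The swap turns the coin over and, in each view $i$, interchanges $z_i$ and $z_i'$ everywhere: as secret and decoy, and in the sample. This preserves probabilities and the test instance. The sample changes only if it contains $z_i$ or $z_i'$ in some view $i$. This has probability at most

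$$km\left(\frac{\beta}{\rho Nc}+\frac1{M-1}\right),$$

which is at most $1/2$ if $m\le\rho Nc/(4k\beta)$ and $M$ is large. Apply Lemma 4. □

With two labels only $N=1$ is possible, and the bound has order $1/\varepsilon$. Many labels allow $N$ to grow like $\varepsilon^{-1/(k-1)}$.

#### 4.2.2. Matching lower bounds for Theorem 3

For the other term we need labels that are seldom confused in one view, although $k$ views never single out a label. The polynomial designs of [16] have this property.

**Lemma 6.** *Let $q$ be a prime and $c\ge1$. There is a finite class $\mathcal C$ with $2q^k+1$ labels, $d(\mathcal C)\le kc$ and $r(\mathcal C)\le2q^k$ such that, for all $\varepsilon\le1/8$,*

$$m_k(\mathcal C,\varepsilon)>\frac{c\,q^{k+1}}{16k\varepsilon}.$$

PROOF. Let $Q$ be the set of the $2q^k$ polynomials in $\mathbb F_q[T]$ of degree at most $k$ whose coefficient of $T^k$ is $0$ or $1$. The labels are the members of $Q$ and a symbol $*$. For $t,v\in\mathbb F_q$, put $Q_{tv}=\{y\in Q:y(t)=v\}$.

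The domain consists of an anchor and of disjoint cells $B_{tvj}$ of size $|Q_{tv}|$, for $j\in[c]$. A concept is any function that labels the anchor with $*$ and maps each cell $B_{tvj}$ bijectively onto $Q_{tv}$.

The anchor lies in no pseudo-cube, so $r(\mathcal C)\le|Q|$. A cube with two labels $y\ne y'$ has at most one point in each cell, and it only meets cells with $y(t)=y'(t)=v$. Since $y-y'$ has at most $k$ roots, $d(\mathcal C)\le kc$.

Choose $h_1,\dots,h_k$ uniformly and independently. With probability $1-8\varepsilon$, the label is $*$ and all views show the anchor. Otherwise $y$ is uniform in $Q$. Each view $i$ then draws a uniform index $(t_i,j_i)$ and shows the point of the cell $B_{t_i,y(t_i),j_i}$ that $h_i$ labels $y$. Let $H$ consist of the instances without the anchor, so that $\mu=8\varepsilon$.

For the test example, put

$$y'=y\pm\prod_{i=1}^k(T-t_i),$$

with the plus sign exactly if the coefficient of $T^k$ in $y$ is $0$. Then $y'\in Q\setminus\{y\}$, and $y'(t_i)=y(t_i)$ for all $i$.

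The swap replaces the test label by $y'$ and interchanges the values $y$ and $y'$ of $h_i$ on the test cell of view $i$. It keeps all indices and all training labels. This is a probability-preserving involution that fixes the test instance. The sample changes only if some training example has label $y$ or $y'$ and uses the index $(t_i,j_i)$ in some view $i$. This has probability at most $8\varepsilon km/(cq^{k+1})$. Apply Lemma 4. □

**Theorem 4.** *Let $d,r\ge1$ and $\varepsilon\le1/8$. Then $m_k(\mathcal S_{d,r},\varepsilon)=\Omega_k\big(dr/\varepsilon^{k/(k-1)}\big)$. If $d\ge k$, the maximum of $m_k(\mathcal C,\varepsilon)$ over all classes with $d(\mathcal C)\le d$ and $r(\mathcal C)\le r$ is*

$$\Theta_k\left(\frac{d\,r^{1+1/k}}{\varepsilon}+\frac{d\,r}{\varepsilon^{k/(k-1)}}\right).$$

PROOF. The class $\mathcal S_{d,r}$ contains $(r,N,d)$-arrays for every $N$. Lemma 5 with $N=\lfloor(8\varepsilon)^{-1/(k-1)}\rfloor$ proves the first claim.

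If $r<2^{k+1}$, the first term of the sum is at most four times the second. Otherwise, Bertrand's postulate provides a prime $q$ between $\frac12(r/2)^{1/k}$ and $(r/2)^{1/k}$. Lemma 6 with $c=\lfloor d/k\rfloor$ then yields the first term. The upper bound is Theorem 3. □

In the same way, Lemmas 3 and 6 settle the case of $K>2^{k+1}$ labels. For pair dimension at most $d$, with $d\ge k$ and $\varepsilon\le1/8$, the worst case sample size is $\Theta_k(dK^{1+1/k}/\varepsilon)$.

### 4.3. Which Classes Become Learnable

**Theorem 5.** *Let $k\ge2$.*

*(a) A learner who knows the distribution of $\mathbf x$ can learn $\mathcal C$ from $k$ views if and only if $r(\mathcal C)$ is finite.*

*(b) $\mathcal C$ is learnable from $k$ views if and only if $r(\mathcal C)$ and $d(\mathcal C)$ are finite.*

*(c) $\mathcal C$ is PAC-learnable if and only if $r(\mathcal C)$, $d(\mathcal C)$ and $\kappa(\mathcal C)$ are finite.*

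PROOF. (a) Two instances $\mathbf x,\mathbf x'$ of positive probability have the same label exactly if $(x_1,x_2',\dots,x_k')$ has positive probability. So the learner recognizes every label that occurs in its sample. For the other labels it uses the rainbow predictor in the first view. By (2), the error probability is at most $r(\mathcal C)/m$.

Conversely, let $F\subseteq\mathcal C|_W$ be a pseudo-cube of injective functions. Choose $f\in F$ uniformly, and let the examples be $(x,\dots,x,f(x))$ with $x$ uniform in $W$. The label determines $x$, so the views are conditionally independent. The distribution of $\mathbf x$ does not depend on $f$, so knowing it does not help.

Take $H=X^k$. Order each line of $F$ cyclically, and let the swap move $f$ to its successor in the direction of the test point. The sample changes with probability at most $m/|W|$. By Lemma 4, accuracy $1/8$ requires more than $|W|/2$ examples.

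(b) In view of Theorem 3 and part (a), it remains to show that $d(\mathcal C)$ must be finite. Let $\{a,b\}^W\subseteq\mathcal C|_W$ with $|W|=2n$, and split $W$ into $n$ pairs. Independently for each view and pair, assign $a$ and $b$ to the two points in random order. An example has a uniform label in $\{a,b\}$. Each view shows the point with this label in a uniformly chosen pair.

Take $H=X^k$. The swap changes the test label and, in each view, reverses the assignment on the test pair. The sample changes with probability at most $km/n$. Hence $m_k(\mathcal C,1/8)>n/(2k)$.

(c) All three parameters are at most the DS-dimension, which is finite for PAC-learnable classes [6]. Conversely, suppose that they are finite. Theorem 2 and Lemma 3 with $k=1$ provide $Z$, $g$ and $\varphi$. Output $\varphi(x)$ if $g(x)\in Z$.

It remains to decide between $a=\varphi(x)$ and $g(x)\notin Z$. For fixed $a$, consider the patterns in $\mathcal C|_W$ with $f(x)\in\{a,g(x)\}$, where $W\subseteq g^{-1}(Y\setminus Z)$. A pseudo-cube of such patterns is a product. On its points, $g$ takes at most $\kappa(\mathcal C)$ values, each at most $d(\mathcal C)$ times. By Lemma 1, these decisions add at most $|Z|\,d(\mathcal C)\kappa(\mathcal C)/n$ to the error probability after $n$ further examples. □

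So the assumption alone yields an infinite saving exactly if $d$ and $r$ are finite and $\mathcal C$ contains arbitrarily large finite copies of Example 1.

### 4.4. Sample Size in Case of a Finite Sunflower Number

We next show that sunflowers are the only cause of an exponent above $1$.

Consider one view, and fix $Z\subseteq Y$, $a\in Z$ and $g:X\to Y$. The sets $g^{-1}(b)$ with $b\notin Z$ are called *blocks*. An example $(x,y)$ with $x$ in a block is *positive* if $y=g(x)$ and *negative* if $y=a$. All other examples are ignored.

**Lemma 7.** *Let $d(\mathcal C)\le d$ and $\sigma(\mathcal C)\le\sigma$ for integers $d,\sigma\ge1$. From $n\ge2$ examples one can train a randomized test such that, with $\Lambda=O_{d,\sigma}(\log^3n)$,*

- *the probability that the test example is positive and rejected is at most $\Lambda/n$;*
- *for each block, the probability that the test example is negative, lies in this block and is accepted is at most $\Lambda/n$.*

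PROOF. As in Section 2.3, it suffices to solve a leave-one-out problem. After renaming $n+1$ as $n$, we are given a set $W$ of at most $n$ points, each of them positive or negative. Each point is classified from the labels of the others. We must bound the expected number of rejected positives in total, and of accepted negatives in each block.

*Step 1: short lists.* This step adapts the counting and peeling arguments of [5, 4]. A *query* is a nonempty subset of $W$ within one block. Given queries $V_1,\dots,V_t$ in different blocks, let $F$ be the set of all *answers* $(z_1,\dots,z_t)\in\prod_jV_j$ such that some concept makes the $z_j$ positive and all other points of $\bigcup_jV_j$ negative.

A *box* of $F$ is a choice of some coordinates $j$, possibly none, and of $(\sigma+1)$-element sets $E_j\subseteq V_j$ whose product lies in the projection of $F$. By the definition of $\sigma(\mathcal C)$, a box has at most $\sigma$ coordinates. It is determined by $\bigcup_jE_j$, so there are at most $(n+1)^{\sigma(\sigma+1)}$ boxes.

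We claim that $|F|$ is at most $\sigma^t$ times the number of boxes. This is clear for $t=0$. Let $F'$ be the projection to the first $t-1$ coordinates. For a $(\sigma+1)$-element set $E\subseteq V_t$, let $F_E$ consist of the members of $F'$ that can be extended by every point of $E$. Since $i\le\sigma+\binom i{\sigma+1}$ for all $i\ge0$,

$$|F|\le\sigma|F'|+\sum_E|F_E| .$$

The boxes of $F'$, and the boxes of the $F_E$ extended by $E$, are distinct boxes of $F$. The claim follows by induction.

Let $\rho$ be the least integer with $2^\rho>(n+1)^{\sigma(\sigma+1)}$, and put $\ell=2\sigma^9$. For $t\le9\rho$ we obtain $|F|<\ell^\rho$.

Call a line *long* if it has more than $\ell$ members. A nonempty family in which every member lies on at least $\rho$ long lines has at least $\ell^\rho$ members. To see this, slice the family by the coordinate that varies along one long line. There are more than $\ell$ nonempty slices, and induction applies to each of them with $\rho-1$.

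We can therefore delete the members of $F$ one by one, always taking a member that lies on fewer than $\rho$ long lines of the remaining family. Give each line the list of its last $\ell$ deleted members, or of all its members if it has fewer. Fix such a deletion order for every set of at most $9\rho$ queries in different blocks.

This defines a *list rule*. From the queries and all answers but the $j$-th, it lists at most $\ell$ points of $V_j$. For every member of $F$, it misses fewer than $\rho$ answers. On all other inputs, let the list be empty.

*Step 2: the test.* For $x\in W$, let $V_x$ consist of $x$ and the other negative points of its block. Each positive point $z$ gives an item, namely the query $V_z$ with answer $z$. Its color is its block. A context handles $z$ if the list rule, given the answered queries of the context and the query $V_z$, lists $z$. By Step 1, Lemma 2 applies to any set of these items. Call a sequence of $\tau$ contexts of size at most $8\rho$ a *committee*.

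Split the blocks into two halves by independent fair coins. Apply Lemma 2 to the items of each half to obtain a committee that depends only on the labels in that half. Accept $x$ if at least one of the following holds:

- the duel between $a$ and $g(x)$, trained on the other points of its block, outputs $g(x)$;
- some context in the committee of the *other* half lists $x$ for the query $V_x$.

*Step 3: accepted negatives.* All negative points of a block use the same query and the same committee. So at most $d+\ell\tau$ of them are accepted.

*Step 4: rejected positives.* Say that a committee *fails* on a block if some positive point of the block is handled by none of its contexts. The items form at most $(n+1)^{8\rho\tau}$ committees. Neither this collection nor its failures depend on the split.

Put $\lambda=256\rho\tau\ln(n+1)$. By Hoeffding's inequality, a committee that fails on at least $\lambda$ blocks fails on at least $\lambda/4\ge64\rho$ blocks of each half, except with probability $2\exp(-\lambda/8)$. With probability at least $1-1/n$, this holds for all committees at once.

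Each of the two chosen committees fails on fewer than $64\rho$ blocks of its own half. On the event above, each therefore fails on fewer than $\lambda$ blocks in total. Every rejected positive lies in one of these blocks and is an error of the duel for that block. So the expected number of rejected positives is at most $2\lambda d+1=O_{d,\sigma}(\log^3n)$. □

**Theorem 6.** *If $d(\mathcal C)$, $r(\mathcal C)$ and $\sigma(\mathcal C)$ are finite, then $m_k(\mathcal C,\varepsilon)=O_{\mathcal C,k}\big(\log^3(1/\varepsilon)/\varepsilon\big)$ as $\varepsilon\to0$.*

PROOF. Keep Steps 1 and 2 of the learner in Theorem 3. On fresh data, train the test of Lemma 7 for each $a\in Z$, using the first view and $g=g_1$. Given $\mathbf x$, let $a=\varphi(\mathbf x)$. Output $b$ if $\mathbf x$ nominates $b$ and the test for $a$ accepts $x_1$. Otherwise output $a$.

Outside $E_1\cup E_2$, an error is caused by a rejected positive, or by an accepted negative with $g_2(x_2)=g_1(x_1)$. The former has probability at most $K\Lambda/n$. By Conditional Independence, the latter has probability at most

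$$\sum_{a\in Z}\sum_{b\notin Z}\frac\Lambda n\,\pi^2_{ab}\le\frac{K\Lambda}n ,$$

where $\pi^2_{ab}=\mathbb P(g_2(x_2)=b\mid y=a)$ as before. The total error probability is $O_{\mathcal C,k}(\log^3n/n)$. □

### 4.5. The Rate of Every Class

A *fork* consists of concepts $h,h'$ and points $o,x$ such that $h(o)=h'(o)$ and the three labels $h(o)$, $h(x)$, $h'(x)$ are distinct.

A *singleton family* of size $n$ consists of points $z_1,\dots,z_n$, a label $a$ and labels $b_1,\dots,b_n\ne a$ such that, for each $j$, some concept labels $z_j$ with $b_j$ and the other $n-1$ points with $a$. Let $s^*(\mathcal C)$ be the supremum of the sizes of such families. Let $s^=(\mathcal C)$ be the same supremum under the condition $b_1=\dots=b_n$.

**Theorem 7.** *Fix $\mathcal C$ and $k\ge2$. As $\varepsilon\to0$, the sample size is given by the first row of the following table that applies. The constants may depend on $\mathcal C$ and $k$.*

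| | Condition | $m_k(\mathcal C,\varepsilon)$ |
|---|---|---|
| 1 | $d=\infty$ or $r=\infty$ | $\infty$ |
| 2 | $\sigma=\infty$ | $\Theta(\varepsilon^{-k/(k-1)})$ |
| 3 | there is a fork, or $s^==\infty$ | $\Omega(1/\varepsilon)$ and $O(\log^3(1/\varepsilon)/\varepsilon)$ |
| 4 | $s^*=\infty$ | $\Theta(\varepsilon^{-1/(k-1)})$ |
| 5 | two different concepts agree at some point | $\Theta(\varepsilon^{-1/k})$ |
| 6 | none of the above | at most $1$ |

PROOF. Row 1 follows from the proof of Theorem 5. In row 6, one example identifies $h_1$.

*Row 2.* The class contains $(1,N,1)$-arrays for every $N$, with a spare point of $B_1$ as the anchor. Apply Lemma 5 with $N=\lfloor(8\varepsilon)^{-1/(k-1)}\rfloor$, and Theorem 3.

*Row 3.* The upper bound is Theorem 6. If $s^==\infty$, the class contains $(1,1,1)$-arrays and Lemma 5 applies.

Given a fork, consider two scenarios, one with all targets equal to $h$ and one with all targets equal to $h'$. In both, the instance is $(x,\dots,x)$ with probability $8\varepsilon$ and $(o,\dots,o)$ otherwise. Let $H=\{(x,\dots,x)\}$. Draw a sample for each scenario, and let a fair coin decide which scenario is used. The swap turns the coin over. The two samples differ with probability at most $16\varepsilon m$, so Lemma 4 gives $\Omega(1/\varepsilon)$.

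*Upper bounds in rows 4 and 5.* There is no fork. So if two concepts share a label $a$ at some point, then one of them takes the value $a$ at every point where they differ.

Draw three examples. If their labels are distinct, they determine $h_1$. Otherwise some label $a$ is repeated. The probability that a label with $p_a<1/100$ is repeated is at most $3\sum_{p_a<1/100}p_a^2\le0.03$. Assume from now on that $p_a\ge1/100$.

For each view $i$, draw $n$ fresh examples. Let $\mathcal V_i$ be the set of concepts that are consistent in view $i$ with the examples labeled $a$ among these and the first three. Say that $\mathcal V_i$ *offers* $b\ne a$ at a point if one of its members takes the value $b$ there. At most one label is offered at any point. Predict $b$ if every $\mathcal V_i$ offers $b$ at $x_i$, and predict $a$ if there is no such $b$. Since $h_i\in\mathcal V_i$, errors occur only when $y=a$.

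Let $\pi^i_b$ be the probability, given $y=a$, that $\mathcal V_i$ offers $b$ at $x_i$. Among $n+1$ examples, consider those with label $a$ at which something is offered when they are left out. They form a singleton family. By exchangeability,

$$\pi^i_b\le100\,s^=/n\qquad\text{and}\qquad\sum_b\pi^1_b\le\min\{1,\,100\,s^*/n\}.$$

The error probability is thus at most

$$\sum_b\prod_i\pi^i_b\le(100\,s^=/n)^{k-1}\min\{1,\,100\,s^*/n\}.$$

Choose $n$ to make this at most $\varepsilon/20$. Markov's inequality gives both upper bounds.

*Lower bound in row 4.* Put $N=\lfloor(8\varepsilon)^{-1/(k-1)}\rfloor$ and $\beta=1/(N^{k-1}+1)$. Since $s^=<s^*=\infty$, there is a singleton family of size $N+1$ with distinct labels $b_j$. Choose one secret $z_j$ uniformly, the same for all views. With probability $\beta$, the example is $(z_j,\dots,z_j,b_j)$. Otherwise the label is $a$ and the views are uniform on the other $N$ points.

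Let $H$ be the diagonal. Each of the two labels contributes $\beta$ to it, so $\mu=2\beta\ge8\varepsilon$. As in Lemma 5, the swap interchanges the secret with a uniformly chosen decoy, now together with their labels $b_j$. The sample changes with probability at most $m(\beta+k/N)\le m(k+1)/N$. Hence $m_k(\mathcal C,\varepsilon)>N/(2k+2)$.

*Lower bound in row 5.* Since there is no fork, there are concepts $h,h'$ and points $o,x$ with $h(o)=h'(o)=h(x)=a\ne h'(x)$. Put $\eta=(8\varepsilon)^{1/k}$. In the first scenario, all targets are $h$, the label is always $a$, and each view shows $x$ with probability $\eta$ and $o$ otherwise. In the second, all targets are $h'$, and the instance is $(x,\dots,x)$ with probability $\eta^k$ and $(o,\dots,o)$ otherwise.

Use the set $H$ and the swap from row 3. The two samples differ with probability at most $m(k+1)\eta$, so $m_k(\mathcal C,\varepsilon)=\Omega(1/\eta)$. □

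All six rows occur. In order, examples are the class $\{0,1\}^{\mathbb N}$, Example 2, Example 1, the subclass of Example 1 with at most one nonzero value, the finite sunflowers $\mathrm{SF}_n$ of [7], and a class of constant functions.

## 5. Final Remarks and Open Questions

*Different classes in different views.* The proofs of Theorems 3 and 6 use the parameters of each view separately. They remain valid for classes $\mathcal C_1,\dots,\mathcal C_k$ that all satisfy the stated bounds. These conditions are then no longer necessary, since one PAC-learnable view is enough. We do not know a characterization of the learnable tuples of classes.

*The remaining gaps.* For $d<k$, the term $dr/\varepsilon^{k/(k-1)}$ is still necessary, but we have not shown this for the term $dr^{1+1/k}/\varepsilon$. We do not know whether row 3 of Theorem 7 ever needs a logarithmic factor. We have also not optimized the dependence of the constants on $k$.

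## References

[1] M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *Journal of the ACM*, 57(3), 2010.

[2] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. In *COLT*, 1998.

[3] N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

[4] M. Charikar and C. Pabbaraju. A characterization of list learnability. In *STOC*, 2023.

[5] A. Daniely, M. Schapira, and G. Shahaf. Inapproximability of truthful mechanisms via generalizations of the VC dimension. In *STOC*, 2015.

[6] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

[7] M. Darnstädt, H. U. Simon, and B. Szörényi. Supervised learning and Co-training. *Theoretical Computer Science*, 519, 2014.

[8] S. Dasgupta, M. L. Littman, and D. McAllester. PAC generalization bounds for co-training. In *NIPS*, 2001.

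[9] O. David, S. Moran, and A. Yehudayoff. Supervised learning through the lens of compression. In *NIPS*, 2016.

[10] J. H. Friedman. Another approach to polychotomous classification. Technical report, Stanford University, 1996.

[11] S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.

[12] S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16:3487–3602, 2015.

[13] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.

[14] R. Impagliazzo. Hard-core distributions for somewhat hard problems. In *FOCS*, 1995.

[15] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[16] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49(2), 1994.

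[17] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
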